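\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cl}[1]{\mathsf{#1}}

\title{Conditional Lowerbounds for Parallel Bisimulation\\ beyond Partition Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel partition refinement needs linear time to decide bisimilarity of labelled transition systems. We give conditional lowerbounds that hold for every deterministic CRCW PRAM algorithm with polynomially many processors, whatever technique it uses.

If a system has $r$ bisimulation classes, time $O(r)$ suffices. We prove that time $o(r)$, even with an additive polylogarithmic term, is impossible unless every problem in $\cl{P}$ can be solved in space $\nu^\delta$ for every $\delta>0$, where $\nu$ is the input length. Time $r^{1-\varepsilon}$ times a polylogarithmic factor is impossible unless $\cl{EXP}=\cl{PSPACE}$. For systems with $n$ states, two actions and out-degree two, time $O(n^{1-\varepsilon})$ is possible for some $\varepsilon>0$ if and only if all word RAM programs have a polynomial parallel speed-up.

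Without complexity assumptions, we obtain an $\Omega(n)$ lowerbound for symmetric algorithms of fixed arity. These can perform pointer jumping but cannot break symmetries. All our hard instances are nondeterministic.
\end{abstract}

\section{Introduction}

Strong bisimilarity on a labelled transition system (LTS) with $n$ states and $m$ transitions is usually computed by partition refinement. For a fixed set of actions this takes sequential time $O((m+n)\log n)$~\cite{PT87}, or parallel time $O(n)$ with $\max(n,m)$ processors~\cite{MGH21}. Groote, Martens and de Vink~\cite{GMV23} proved that partition refinement can improve on neither bound.

Their parallel bound leaves much room for other techniques. Its hard instance is a chain, which pointer jumping handles in logarithmic time. Every deterministic LTS can in fact be minimised in polylogarithmic time~\cite{CH92}, and with few processors if there is only one action~\cite{JR94}. See~\cite{HMW25} for experiments with such methods. The authors of~\cite{GMV23} ask whether these techniques give sublinear time in general, and whether their lowerbound survives in a model that includes pointer jumping.

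The $\cl{P}$-completeness of bisimilarity~\cite{BGS92} does not answer this. It is evidence against polylogarithmic time, but it says nothing against time $\sqrt n$. We give three results that address the linear bound itself. Throughout, a parallel algorithm is a deterministic CRCW PRAM algorithm with polynomially many processors, and $N=n+m$.

The first result measures time by the number $r\leq n$ of bisimulation classes. Partition refinement takes time $O(r)$, since each round but the last creates a block. Theorem~\ref{thm:classes} shows that a parallel algorithm with time $o(r)+(\log N)^{O(1)}$ would imply
\begin{equation}\label{eq:collapse}
\cl{P}\subseteq\cl{DSPACE}(\nu^\delta)\qquad\text{for every }\delta>0,
\end{equation}
where $\nu$ denotes input length. So, unless~\eqref{eq:collapse} holds, the linear dependence on $r$ is optimal. Time $r^{1-\varepsilon}(\log N)^{O(1)}$ would even imply $\cl{EXP}=\cl{PSPACE}$. The idea is that a parallel computation of $T$ steps is itself a bisimilarity problem with $O(T)$ classes. A fast algorithm can therefore be applied repeatedly to its own computation.

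The second result measures time by $n$. We encode $t$ steps of any word RAM program in an LTS with two actions, out-degree two and $O(t\log^4t)$ states. Consequently, such LTSs can be handled in parallel time $O(n^{1-\varepsilon})$ for some $\varepsilon>0$ exactly if all word RAM programs have a polynomial parallel speed-up (Theorem~\ref{thm:states}). The encoding follows the simulation of random access memory by cyclic circuits of Heath, Kolesnikov and Ostrovsky~\cite{HKO23,Hea23}.

The third result is unconditional but restricts the algorithm. We allow arbitrary data on $k$-tuples of states, for a fixed $k$, with updates that treat the states symmetrically. This covers pointer jumping. Theorem~\ref{thm:symmetric} shows that $\Omega(n)$ steps remain necessary for two actions. Here we adapt layered parity constructions from work on the Weisfeiler--Leman algorithm~\cite{CFI92,GLN23}.

Section~\ref{sec:prelim} fixes the models and Section~\ref{sec:classes} proves the bound in terms of $r$. Section~\ref{sec:networks} translates monotone networks into LTSs. This translation is used for word RAMs in Section~\ref{sec:states} and for symmetric algorithms in Section~\ref{sec:symmetric}. Section~\ref{sec:related} compares the results with earlier work.

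\section{Preliminaries}\label{sec:prelim}

\begin{defi}
An LTS $L=(S,\mathcal A,\to,\pi_0)$ consists of a finite set of states $S$, a finite set of actions $\mathcal A$, a relation ${\to}\subseteq S\times\mathcal A\times S$ and an initial partition $\pi_0$ of $S$. A \emph{bisimulation} is a symmetric relation $R$ on $S$ such that, for all $(s,t)\in R$, the states $s$ and $t$ share a block of $\pi_0$, and every transition $s\step{a}s'$ is matched by some $t\step{a}t'$ with $(s',t')\in R$. We write $s\sim t$ if a bisimulation relates $s$ and $t$.
\end{defi}

An algorithm \emph{decides bisimilarity} if, given an LTS as a list of states and transitions and given two states, it reports whether they are bisimilar. Lowerbounds for this task also apply to computing all classes. Logarithms have base two.

Our PRAMs resolve concurrent writes by priority, so the results cover the common and arbitrary schemes too. They have $N^{O(1)}$ processors and words of $O(\log N)$ bits. Any fixed set of word instructions computable in space linear in the word length is allowed. The \emph{work} is the total number of instructions executed.

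To decide bisimilarity in time $O(r)$, store the current equivalence as an $n\times n$ matrix. In each round remove all pairs with an unmatched transition. A round takes constant time, and at most $r$ rounds are needed.

A \emph{circuit} is acyclic and has NOT gates and AND and OR gates of unbounded fan-in. Its size counts gates and wires. It is \emph{closed} if all its inputs are constants, in which case its output gate has a definite \emph{value}. Computing this value is $\cl{P}$-complete under logarithmic-space reductions~\cite{Lad75}. We use the standard simulation of PRAMs by circuits.

\begin{fact}[\cite{SV84}, see also~\cite{Imm89}]\label{fact:sv}
For every parallel algorithm $A$ there is an integer $\kappa\geq1$ with the following property. From an input of size $N\geq2$ and a number $T$, one can compute in space $O(\log(N+T))$ a closed circuit of depth at most $\kappa(T+1)$ and size at most $(N+T)^\kappa$ whose value is $1$ iff $A$ accepts within $T$ steps.
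\end{fact}

The choice of instructions is immaterial here, because an operation on $O(\log N)$ bits has a table of polynomial size.

\section{A conditional $\Omega(r)$ lowerbound for parallel algorithms}\label{sec:classes}

We start with a variant of the reduction in~\cite{BGS92}. What matters for us is that the number of classes depends only on the depth of the circuit.

\begin{lem}\label{lem:circuit}
Let $C$ be a closed circuit of size at most $s$ and depth at most $d$, where $1\leq d\leq s$. From $C$ and $d$ one can compute in space $O(\log s)$ an LTS $L_{C,d}$ with one action and two designated states such that
\begin{enumerate}
\item[(a)] $L_{C,d}$ has size $O(s^2)$ and at most $4d+2$ bisimulation classes;
\item[(b)] the designated states are bisimilar iff $C$ has value $1$.
\end{enumerate}
\end{lem}

\begin{proof}
We first make the circuit layered. For $0\leq i\leq d$, level $i$ has a copy of every gate and of its negation. On level $0$ the copies of constants have their proper values, and the other copies are arbitrary constants. By De Morgan's laws each copy on level $i>0$ is an AND or an OR of copies on level $i-1$. Constants are simply copied forward. A gate of depth at most $i$ then has its proper value on level $i$.

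Both an AND and an OR can be written as exactly two layers of NOR gates. This gives a circuit of size $O(sd)$ with layers $0,\dots,2d$. Layer $0$ consists of constants, and every other gate is a NOR of gates in the preceding layer.

The states of $L_{C,d}$ are these gates, together with two states $\bot_i$ and $\top_i$ in each layer $i$, to which we give the values $0$ and $1$. For $i>0$ the transitions are as follows.
\begin{itemize}
\item A gate in layer $i$ has transitions to its inputs and to $\bot_{i-1}$.
\item The state $\top_i$ has a transition to $\bot_{i-1}$.
\item The state $\bot_i$ has transitions to $\bot_{i-1}$ and $\top_{i-1}$.
\end{itemize}
The initial partition separates the states of layer $0$ with value $1$ from all others.

In a layer $i>0$, a state of value $1$ has successors, all of value $0$. A state of value $0$ has successors of both values. Hence having the same layer and the same value is a bisimulation, which proves (a).

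We have $\bot_0\not\sim\top_0$. If $\bot_{i-1}\not\sim\top_{i-1}$, then $\top_i$ cannot match the transition from $\bot_i$ to $\top_{i-1}$. So $\bot_i\not\sim\top_i$ for all $i$. Designating the output gate and $\top_{2d}$ gives (b).
\end{proof}

The next lemma feeds the computation of an algorithm back into that algorithm.

\begin{lem}\label{lem:iterate}
Let $A$ be a parallel algorithm deciding bisimilarity for LTSs with one action. Let $\kappa$ be as in Fact~\ref{fact:sv} and put $c=3\kappa$. Suppose that $A$ takes at most $T(d,s)$ steps on the LTSs of Lemma~\ref{lem:circuit}, where $T$ is computable in space $O(\log s)$ and $T(d,s)\leq s^2$ for all large $s$. For large $s_0$ define
\[
s_i=s_0^{\,c^i},\qquad d_0=s_0,\qquad d_{i+1}=\kappa\,(T(d_i,s_i)+1).
\]
Then, given $j$, a closed circuit of size at most $s_0$ can be evaluated in space $O(d_j\log s_j)$, with a constant independent of $j$.
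\end{lem}

\begin{proof}
Let $C_0$ be the given circuit. Suppose $C_i$ has size at most $s_i$ and depth at most $d_i\leq s_i$. Let $C_{i+1}$ be the circuit of Fact~\ref{fact:sv} for $T(d_i,s_i)$ steps of $A$ on $L_{C_i,d_i}$. It has the same value as $C_i$. Its depth is at most $d_{i+1}\leq s_{i+1}$, and its size is at most $(O(s_i^2))^\kappa\leq s_{i+1}$. The map from $C_i$ to $C_{i+1}$ is computed by one fixed transducer in space $O(\log s_i)$.

We do not store the circuits. To obtain a bit of $C_{i+1}$ we rerun the transducer, recursively computing each bit of $C_i$ that it reads. Thus any bit of $C_j$ is available in space $O(\sum_{i\leq j}\log s_i)$. The sum is geometric, so this is $O(\log s_j)$.

Finally, evaluate $C_j$ by depth-first recursion. The stack has at most $d_j+1$ entries of $O(\log s_j)$ bits each.
\end{proof}

Each iteration multiplies the logarithm of the size by the fixed constant $c$. A sublinear algorithm divides the depth by an arbitrarily large constant, which outweighs this loss.

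\begin{thm}\label{thm:classes}
Let $A$ be a deterministic CRCW PRAM algorithm with polynomially many processors that decides bisimilarity for LTSs with one action. Let $b\geq1$ be an integer.
\begin{enumerate}
\item[(a)] If $A$ runs in time $f(r)+O(\log^bN)$ with $f(r)=o(r)$, then $\cl{P}\subseteq\cl{DSPACE}(\nu^\delta)$ for every $\delta>0$.
\item[(b)] If $A$ runs in time $O(r^{1-\varepsilon}\log^bN)$ for some $\varepsilon>0$, then every problem in $\cl{P}$ can be solved in polylogarithmic space, and $\cl{EXP}=\cl{PSPACE}$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the notation of Lemma~\ref{lem:iterate} and write $\lambda=\log s_j=c^j\log s_0$.

(a) Fix an integer $h\geq2$. We have $f(r)\leq r/(4\kappa h)+O(1)$, and the LTSs of Lemma~\ref{lem:circuit} satisfy $r\leq4d+2$. So for a suitable constant $K_0$ we can take
\[
T(d,s)=\lceil d/(\kappa h)\rceil+K_0\lceil\log s\rceil^b .
\]
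Then $d_{i+1}\leq d_i/h+K\lambda^b$ for $i<j$, where the constant $K$ may depend on $h$. For $j=\lceil\log_hs_0\rceil$ this gives
\[
d_j\leq1+2K\lambda^b
\qquad\text{and}\qquad
\lambda\leq c\,s_0^{\log c/\log h}\log s_0 .
\]
Hence circuits of size $s_0$ can be evaluated in space $O(\lambda^{b+1})$. Neither $b$ nor $c$ depends on $h$. By choosing $h$ large we obtain space $O(s_0^\delta)$ for any prescribed $\delta>0$. Every problem in $\cl{P}$ reduces in logarithmic space to evaluating a circuit of polynomial size, and the claim follows.

(b) We may assume that $1/\varepsilon$ is an integer greater than $1$. Take $T(d,s)=K_0\lceil d^{1-\varepsilon}\rceil\lceil\log s\rceil^b$. Now $d_{i+1}\leq K\lambda^b d_i^{1-\varepsilon}$ for $i<j$, and therefore
\[
d_j\leq s_0^{(1-\varepsilon)^j}\,(K\lambda^b)^{1/\varepsilon}.
\]
For $j=\lceil\log\log s_0\rceil/\varepsilon$ the first factor is at most $2$, and $\lambda=(\log s_0)^{O(1)}$. Thus circuit evaluation, and with it every problem in $\cl{P}$, needs only polylogarithmic space. Applying this to exponentially padded inputs yields $\cl{EXP}\subseteq\cl{PSPACE}$.
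\end{proof}

The parallel refinement cost of~\cite{GMV23} is less than $r$. The theorem therefore also holds with that cost in place of $r$.

\section{Monotone networks as transition systems}\label{sec:networks}

The LTSs above can have many more states than classes. For bounds in terms of $n$ we use a second translation, which also allows cycles.

A \emph{network} is a finite set of gates. Each gate is a constant $0$ or $1$, or the AND or OR of two gates, and the wiring may be cyclic. The gate equations are monotone, so they have a least solution. A gate is \emph{on} if it has value $1$ in this solution, and \emph{off} otherwise.

\begin{defi}\label{def:network}
For a network $H$, the LTS $L(H)$ has actions $a$ and $b$ and two states $g^0,g^1$ for every gate $g$. With $x,y$ ranging over $\F$, its transitions are as follows.
\begin{enumerate}
\item[(a)] If $g=u\vee v$, then $g^x\step{a}u^x$ and $g^x\step{b}v^x$.
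\item[(b)] If $g=u\wedge v$, then $g$ has four further states $g^{xy}$, and
\[
g^{x+y}\step{a}g^{xy},\qquad g^{xy}\step{a}u^x,\qquad g^{xy}\step{b}v^y .
\]
\end{enumerate}
The initial partition separates the states $g^1$ for which $g$ is the constant $1$ from all others.
\end{defi}

There are at most six states per gate, and every state has out-degree at most two. Item (b) is the familiar parity gadget of~\cite{CFI92}.

\begin{lem}\label{lem:network}
A gate $g$ is on iff $g^0\not\sim g^1$ in $L(H)$.
\end{lem}

\begin{proof}
For gates that are on, we use induction on the stage at which fixed-point iteration sets them to $1$. Constants and OR gates are immediate. If $g=u\wedge v$, then $u^0\not\sim u^1$ and $v^0\not\sim v^1$. So the successor $g^{00}$ of $g^0$ is bisimilar to neither of the successors $g^{01},g^{10}$ of $g^1$.

Conversely, let $R$ be the reflexive and symmetric closure of the following pairs: $(g^0,g^1)$ for each gate that is off, and, for each $g=u\wedge v$, the pairs $(g^{0y},g^{1y})$ if $u$ is off and $(g^{x0},g^{x1})$ if $v$ is off. An OR gate that is off has both inputs off, and an AND gate that is off has at least one input off. Hence all transitions are matched in $R$. Since $R$ respects the initial partition, it is a bisimulation.
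\end{proof}

\section{Time $n^{1-\varepsilon}$ would speed up every sequential program}\label{sec:states}

Fix a word RAM program $M$. It is run for $t$ steps on an input of at most $t$ words. Words and addresses have $w=\Theta(\log t)$ bits, and the instructions are the usual arithmetic and Boolean ones, which have circuits of size $O(w^2)$ and fan-in two. Following the approach of~\cite{HKO23,Hea23}, we first arrange that each memory cell is read at most once. We then route the read requests through a network.

\begin{defi}
A \emph{cell program} of length $T$ has a register of $O(\log t)$ bits. In step $i$, for $0\leq i<T$, it computes from the register a value of $O(\log t)$ bits and an address $\alpha_i\leq2i+1$. The value is stored in cell $2i$, while cell $2i+1$ holds zero. The program then receives the content $y_i$ of cell $\alpha_i$ and updates the register, using $y_i$ and a constant $x_i$. The addresses $\alpha_0,\dots,\alpha_{T-1}$ must be distinct.
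\end{defi}

\begin{lem}\label{lem:cell}
The run of $M$ is simulated by a cell program of length $T=O(t\log t)$, with $T$ a power of two, whose steps have circuits of size $O(\log^2t)$.
\end{lem}

\begin{proof}
The register contains the registers of $M$, a step counter and a constant number of auxiliary words. The memory of $M$ is kept as a binary trie of depth $w$ with one node per cell. An inner node contains two pointers and a leaf contains a word. The null pointer $0$ stands for a subtree of zeros.

One memory access takes a phase of $w+2$ steps. In step $j\leq w$ of the phase we read the node at depth $j$ on the path to the address. In step $j+1$ we write a copy of it. In the copy of an inner node, the pointer along the path is redirected to the cell that will be written in step $j+2$. The copy of the leaf contains the updated word, and the copy of the root becomes the new root. Whenever the pointer to be followed is null, or nothing has to be read, we read the odd cell of the current step.

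The nodes read in a phase are unreachable from the new root. So no cell is read twice. The input is loaded by at most $t$ initial phases, which take their words from the constants $x_i$. Idle steps round $T$ up to a power of two.
\end{proof}

In a network we represent a bit by two gates, its \emph{$0$-rail} and its \emph{$1$-rail}. It \emph{holds} $\beta$ if only its $\beta$-rail has value $1$, and it is \emph{idle} if both rails have value $0$. By De Morgan's laws, a circuit of fan-in two becomes an acyclic network on such bits with a constant-factor increase in size.

\begin{defi}
Let $2T=2^h$. The \emph{router} has a queue $Q_\sigma$ with $2^{h-|\sigma|}$ slots, numbered from $0$, for every bit string $\sigma$ of length at most $h$. Each slot has bits for an address. For $e=h-|\sigma|>0$, the queue $Q_\sigma$ is connected to $Q_{\sigma\beta}$, for each $\beta\in\{0,1\}$, as follows.
\begin{enumerate}
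\item[(a)] A chain of counters computes for each slot $p$ its \emph{target}: the number of earlier slots whose address continues after $\sigma$ with $\beta$.
\item[(b)] There is a butterfly with nodes $(l,p)$ for $0\leq l\leq e$ and $0\leq p<2^e$. Each node has bits for an address and a target. For $q<2^{e-1}$, node $(e,q)$ serves as slot $q$ of $Q_{\sigma\beta}$.
\item[(c)] Slot $p$ of $Q_\sigma$ has a link to node $(0,p)$. The \emph{guard} of this link is the $\beta$-rail of the address bit that follows $\sigma$.
\item[(d)] For $l<e$ and $\gamma\in\{0,1\}$, node $(l,p)$ has a link to $(l+1,p')$, where $p'$ is $p$ with the bit of weight $2^l$ set to $\gamma$. Its guard is the $\gamma$-rail of the target bit of weight $2^l$.
\end{enumerate}
Each address or target rail of a node is the OR, over its incoming links, of the AND of the guard and the corresponding rail at the source.

Every slot and node also has bits for a \emph{reply}. For $|\sigma|=h$ the reply in $Q_\sigma$ is the content of cell $\sigma$. Elsewhere each reply rail is the OR, over the outgoing links, of the AND of the guard and the corresponding reply rail at the far end.
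\end{defi}

The router is acyclic. Its inputs are the cell contents and the addresses in the root queue $Q_\epsilon$. It has $O(Th^2)$ slots and nodes, each with $O(\log t)$ gates.

\begin{lem}\label{lem:router}
Suppose that slots $0,\dots,i$ of $Q_\epsilon$ hold distinct addresses, that its other slots are idle, and that the addressed cells hold values. Then the reply in each of the slots $0,\dots,i$ holds the value of the cell addressed there.
\end{lem}

\begin{proof}
We show by induction on $|\sigma|$ that an initial segment of $Q_\sigma$ holds the addresses with prefix $\sigma$, and that its other slots are idle. Assume this for $\sigma$. The targets of the occupied slots are then correct, as they depend only on earlier slots. The addresses are distinct, so every address with prefix $\sigma\beta$ has a target $q<2^{e-1}$.

From slot $p$ such an address is directed, on level $l$, to the position that has the $l$ low bits of $q$ and the other bits of $p$. Suppose that addresses from slots $p<p'$, with targets $q<q'$, were directed to the same node on level $l$. Then $p'-p<2^l$, and $2^l$ divides $q'-q$. This contradicts $0<q'-q\leq p'-p$.

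Hence the paths are disjoint. By induction on $l$, each node on a path holds the corresponding address and target, and all other nodes are idle. This proves the claim for $\sigma\beta$. It also shows that the guards with value $1$ are exactly those on the paths. So each reply returns along the path of its request.
\end{proof}

\begin{lem}\label{lem:ram}
From $t$ and the input of $M$ one can construct an LTS with two actions, out-degree at most two and $O(t\log^4t)$ states, in which two designated states are non-bisimilar iff $M$ accepts within $t$ steps. The construction takes parallel time $(\log t)^{O(1)}$ and work $t(\log t)^{O(1)}$.
\end{lem}

\begin{proof}
Chain $T$ copies of the step circuit of Lemma~\ref{lem:cell}, leaving the answers $y_i$ as open inputs. Connect the address of step $i$ to slot $i$ of $Q_\epsilon$, and the value it writes to cell $2i$. The other slots of $Q_\epsilon$ are idle. This acyclic network computes a monotone map $F$ from the answer rails to the reply rails of slots $0,\dots,T-1$. Let $H$ be obtained by identifying each answer with the corresponding reply. It has $O(T\log^3t)=O(t\log^4t)$ gates.

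Let $y^*$ encode the answers in the true run, and let $y$ be the answers in the least solution of $H$. By Lemma~\ref{lem:router}, $F(y^*)=y^*$, so $y\leq y^*$.

Suppose that $y$ agrees with $y^*$ before step $i$. Then the addresses $\alpha_0,\dots,\alpha_i$ and the cells $0,\dots,2i+1$ hold their true values. If all later addresses were idle, Lemma~\ref{lem:router} would give the true reply in slot $i$. By monotonicity the actual reply is at least that. Since $y\leq y^*$, it is equal to it. Thus $y=y^*$ by induction.

It follows that the $1$-rail of the final acceptance bit is on iff $M$ accepts. Now apply Lemma~\ref{lem:network}. Each gate is named by a constant number of indices, from which its type and inputs can be computed in time $(\log t)^{O(1)}$. One processor per gate therefore constructs $L(H)$ within the stated bounds.
\end{proof}

\begin{thm}\label{thm:states}
For deterministic CRCW PRAMs with polynomially many processors, the following statements are equivalent.
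\begin{enumerate}
\item[(a)] For some $\varepsilon>0$, bisimilarity of LTSs with two actions and out-degree at most two can be decided in time $O(n^{1-\varepsilon})$.
\item[(b)] For some $\varepsilon>0$ and every word RAM program $M$, acceptance by $M$ within $t$ steps, on inputs of at most $t$ words, can be decided in time $O(t^{1-\varepsilon})$ with $t^{O(1)}$ processors.
\end{enumerate}
They remain equivalent if the work is restricted to $n(\log n)^{O(1)}$ in (a) and to $t(\log t)^{O(1)}$ in (b).
\end{thm}

\begin{proof}
Assume (a), with $\varepsilon<1$. Lemma~\ref{lem:ram} gives time $O((t\log^4t)^{1-\varepsilon})$, which is $O(t^{1-\varepsilon/2})$. Conversely, apply (b) to the Paige--Tarjan algorithm, which takes $t=O(n\log n)$ steps on these LTSs. Both arguments preserve the work bounds.
\end{proof}

Lemma~\ref{lem:ram} also gives a finer statement. Parallel time $o(n/\log^4n)$ for these LTSs would already give parallel time $o(t)$ for every word RAM program.

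\section{An $\Omega(n)$ lowerbound for symmetric algorithms}\label{sec:symmetric}

We now drop the complexity assumptions and restrict the algorithms instead.

\begin{defi}
A \emph{symmetric algorithm of arity $k\geq2$} assigns after $i$ steps a value $\chi_i(\bar s)$, of unrestricted size, to every $k$-tuple $\bar s$ of states.
\begin{enumerate}
\item[(a)] The value $\chi_0(\bar s)$ depends only on $n$, on the initial blocks of the components of $\bar s$, and on the equalities and transitions between them.
\item[(b)] For a state $z$, list in a fixed order the $\chi_i$-values of all $k$-tuples formed from the components of $(\bar s,z)$. The value $\chi_{i+1}(\bar s)$ depends only on $i$ and on the multiset of these lists, as $z$ ranges over all states.
\end{enumerate}
The algorithm decides bisimilarity in $\rho$ steps if $\chi_\rho(s,t,\dots,t)$ determines whether $s\sim t$.
\end{defi}

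For example, let the value of $(s,t)$ record whether $s$ currently points to $t$, and with which weight. Then one round of pointer jumping, including the addition of weights, is one step of arity two. So is a matrix product. A full round of partition refinement takes a constant number of steps. The model does not allow arbitrary choices such as the election of a leader.

Fix $k$, and put $q=3(k+1)$ and $D=q(q+1)$. Free groups are residually finite. So there is a finite group $G$ with elements $\xi,\eta$ such that no non-empty reduced word of length at most $4q$ in $\xi^{\pm1},\eta^{\pm1}$ equals $1$.

\begin{defi}
The network $H_\ell$ has a gate $(i,\gamma)$ in layer $i$ for all $0\leq i\leq\ell$ and $\gamma\in G$. The gates in layer $0$ are the constant $1$. For $i>0$,
\[
(i,\gamma)=(i-1,\gamma\xi)\wedge(i-1,\gamma\eta).
\]
A \emph{triple} is the set consisting of an AND gate and its two inputs.
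\end{defi}

We identify sets of gates with vectors over $\F$. For a set $X$ of at most $q$ gates, let $V(X)$ consist of those sums of at most $q$ triples that are contained in $X$. A map $\phi\colon X\to\F$ is \emph{consistent} if its values add up to zero on every member of $V(X)$. Restrictions of consistent maps are consistent.

\begin{lem}\label{lem:extend}
\begin{enumerate}
\item[(a)] A sum of $p$ distinct triples, for $1\leq p\leq2q$, has at least $p+2$ elements.
\item[(b)] Let $X\subseteq X'$ with $|X'|\leq q$. If $\phi$ is consistent on $X$ and vanishes on layers $0,\dots,j+D$, then it has a consistent extension to $X'$ that vanishes on layers $0,\dots,j$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Consider the incidence graph of the $p$ triples and their gates. Label the incidences of the triple of $(i,\gamma)$ by $1,\xi,\eta$, according to the group coordinates $\gamma,\gamma\xi,\gamma\eta$. The labels at any vertex are distinct. A cycle therefore gives a product equal to $1$ of at most $4q$ labels, with alternating exponents $-1$ and $+1$ and with neighbouring labels distinct. Deleting the labels $1$ leaves a non-empty reduced word, contrary to the choice of $G$.

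So the incidence graph is a forest with $3p$ edges, and it contains at least $2p+1$ gates. At least $2(2p+1)-3p=p+2$ of these gates have degree one, and they belong to the sum.

(b) The sum of two members of $V(X')$ is a sum of at most $2q$ distinct triples and has at most $q$ elements. By (a) it is a sum of at most $q$ triples. Hence $V(X')$ is a vector space, and its intersection with $\F^X$ is $V(X)$. The linear form $\phi$ on $\F^X$ and the zero form on $V(X')$ agree on this intersection. They therefore have a common extension $\phi'$ to $\F^{X'}$.

Divide the layers $j+1,\dots,j+D$ into $q+1$ runs of $q$ consecutive layers. One run contains no gate of $X'$. Change $\phi'$ to zero below that run. The result still extends $\phi$.

To check consistency, split a set of at most $q$ triples with sum in $X'$ into connected components. The sum of each component also lies in $X'$. A component touches at most $q+1$ consecutive layers, so it cannot touch both sides of the run. On its sum, the new map thus agrees with $\phi'$ or is identically zero.
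\end{proof}

\begin{thm}\label{thm:symmetric}
For every fixed $k$, a symmetric algorithm of arity $k$ needs $\Omega(n)$ steps to decide bisimilarity for LTSs with two actions and out-degree at most two.
\end{thm}

\begin{proof}
Take two disjoint copies of $L(H_\ell)$, with corresponding initial blocks united. This LTS has $n=2|G|(6\ell+2)$ states. For a tuple $\bar s$, let $X(\bar s)$ consist of the gates of its components in the second copy, together with their inputs.

A map $\phi$ on $X(\bar s)$ acts on $\bar s$ as follows. It fixes components in the first copy. In the second copy it sends $g^x$ to $g^{x+\phi(g)}$. For $g=u\wedge v$ it sends $g^{xy}$ to $g^{x'y'}$, where $x'=x+\phi(u)$ and $y'=y+\phi(v)$. We claim that
\[
\chi_\rho(\bar s)=\chi_\rho(\phi\bar s)
\]
whenever $\phi$ is consistent and vanishes on layers $0,\dots,\rho D$.

For $\rho=0$, initial blocks are preserved because $\phi$ vanishes on layer $0$. Transitions between components are preserved because $\phi(g)=\phi(u)+\phi(v)$ on every triple in $X(\bar s)$. The action is an involution, so it also preserves equalities, inequalities and the absence of transitions.

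For the step from $\rho$ to $\rho+1$, consider any gate $g$. By Lemma~\ref{lem:extend}(b), $\phi$ has a consistent extension $\phi_g$ to $g$ and its inputs that vanishes on layers $0,\dots,\rho D$. Map each state $z$ of $g$ in the second copy to $z'=\phi_gz$, and put $z'=z$ in the first copy. This defines a permutation of the states. By the induction hypothesis, $(\bar s,z)$ and $(\phi\bar s,z')$ give the same list of $\chi_\rho$-values. The two multisets are therefore equal, which proves the claim.

Finally, let $g=u\wedge v$ lie in layer $\ell$, and put $\phi(g)=\phi(u)=1$ and $\phi(v)=0$. This map is consistent by Lemma~\ref{lem:extend}(a). Let $s$ be the state $g^0$ of the first copy. If $\rho D<\ell-1$, the claim gives
\[
\chi_\rho(s,g^0,\dots,g^0)=\chi_\rho(s,g^1,\dots,g^1),
\]
with $g^0$ and $g^1$ taken in the second copy. All gates are on, so by Lemma~\ref{lem:network} the state $s$ is bisimilar to $g^0$ but not to $g^1$. At least $(\ell-1)/D=\Omega(n)$ steps are needed.
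\end{proof}

\section{Strict $\cl{P}$-completeness and related bounds}\label{sec:related}

Condon~\cite{Con94} introduced strict $\cl{P}$-completeness in order to obtain specific polynomial bounds on parallel time, assuming that sequential computation has no general polynomial speed-up. Reinhardt~\cite{Rei97} gave a circuit problem for which any polynomial speed-up over sequential time would have that consequence. Theorem~\ref{thm:states} is a statement of the latter kind for bisimilarity. The simulation of memory behind it, with polylogarithmic overhead, is due to~\cite{HKO23,Hea23}. We included a proof because we need a monotone network that can be constructed quickly in parallel.

Theorem~\ref{thm:classes} uses an assumption about space instead, and in return excludes every sublinear function of $r$. Its two reductions are classical~\cite{BGS92,SV84}, as is the evaluation of shallow circuits in small space~\cite{Bor77}. The additional step is to count classes and iterate. Lipton and Williams~\cite{LW13} use a different self-reduction of circuit evaluation to amplify size--depth bounds. For comparison with~\eqref{eq:collapse}, Williams~\cite{Wil25} simulates time $t$ on multitape Turing machines in space $O(\sqrt{t\log t})$, whereas~\eqref{eq:collapse} asks for every positive exponent.

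Symmetric algorithms are a form of the Weisfeiler--Leman algorithm, for which F\"urer~\cite{Fur01} proved linear round lowerbounds. Our hard instances must in addition be separated by bisimilarity. Layered parity constraints in the style of Grohe, Lichter and Neuen~\cite{GLN23} achieve this, because the parity gadget acts as an AND gate for non-bisimilarity.

\section{Conclusion}

Unless~\eqref{eq:collapse} holds, no deterministic parallel algorithm with polynomially many processors decides bisimilarity in time $o(r)+(\log N)^{O(1)}$. In terms of states, a polynomial improvement on linear time would speed up every word RAM program. For symmetric algorithms of fixed arity the $\Omega(n)$ bound is unconditional, so the parallel bound of~\cite{GMV23} does extend to a model with pointer jumping. Nondeterminism is essential in all three results, in view of~\cite{CH92}.

The first two results are conditional. Removing the conditions would separate $\cl{P}$ from $\cl{NC}$. The bound in terms of $n$ for arbitrary algorithms also loses a factor $\log^4n$. We have not settled the sequential question of~\cite{GMV23}, whether some other technique improves on the Paige--Tarjan algorithm.

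\end{document}
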